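\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}

\title{\bf Nested Sampling Inherits Fast Mixing from Tempering on Sparse Graphical Models with Bounded Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested sampling moves its particles with a kernel that rejects any proposal leaving a likelihood contour. We derive the mixing of this kernel from that of the ordinary tempered Gibbs sampler. The setting is a graphical model with $d$ sites, general state spaces, bounded degree, bounded potentials, and an energy whose variance is of order $d$. We assume that its tempered Gibbs samplers relax in $O(1)$ sweeps, with any set of sites held fixed, up to some inverse temperature. At the energy levels corresponding to any strictly smaller range of inverse temperatures, the constrained single-site kernel mixes from a warm start in $d^{1+o(1)}$ steps, although it can be reducible. Consequently, the NS-SMC algorithm of Salomone et al.\ estimates the evidence to relative error $\epsilon\ge 1/d$ with $d^{3+o(1)}\epsilon^{-2}$ single-site updates. For integer-valued energy potentials, an unbiased single-chain variant needs only $d^{2+o(1)}\epsilon^{-2}$ updates. This is almost a factor of $d$ below the customary cost estimate for nested sampling, and has the same exponent as adaptive annealing. Both bounds hold for every likelihood that is a non-increasing function of the energy, up to an error equal to twice the posterior mass below the covered levels. Such likelihoods can have first-order phase transitions.
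\end{abstract}

\section{Introduction}

Given a prior $\eta$ and a likelihood $\cL$, Bayesian computation is largely concerned with the quantities
\[
\cZ=\eta(\cL)=\int \cL\,\mathrm d\eta,\qquad \pi(\varphi)=\eta(\varphi\cL)/\cZ ,
\]
namely the \emph{evidence} and the expectations under the \emph{posterior} $\pi$. Both are usually obtained by following a path of distributions that starts at the prior. \emph{Tempering} raises the likelihood to an increasing power. \emph{Nested sampling} (NS; \citealp{Skilling}) restricts the prior to a shrinking likelihood contour. Its path depends only on how the likelihood orders the points, which is why it is recommended for problems with first-order phase transitions.

With exact draws from the constrained priors, NS obeys a central limit theorem \citep{CR}. In practice the draws are made by Markov chain Monte Carlo (MCMC). \citet{Salomone}, building on \citet{CG}, recast the method as a \emph{sequential Monte Carlo} (SMC) sampler, called NS-SMC, which remains unbiased and consistent under such moves. Their results do not say how long the moves must be, and they identify MCMC within likelihood contours as a subject needing further study. Finite-sample bounds for SMC \citep{MMS,LCV} take a mixing time or a spectral gap as an input. For tempering, that input is available for many models. For NS it is much harder to obtain, since in high dimension the constrained prior occupies a thin, and generally non-convex, layer next to a hard wall.

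The closest earlier results concern special constraints. There is an extensive theory for convex bodies (see \citealp{KV} for recent progress). On the discrete cube, \citet{MS} prove polynomial mixing under a linear constraint, and \citet{FF} obtain the optimal spectral gap on monotone sets of constant density. For interacting systems, \citet{LY}, \citet{JMPV} and \citet{KPPY} fix the number of particles or the magnetisation, and use exchanges that conserve it exactly. In NS the constrained quantity is the interaction energy itself, and there may be no local move that conserves it. The resulting kernel is essentially the microcanonical algorithm of \citet{Creutz}. We know of no published bound on its mixing for general graphical models.

Even granted rapid mixing, NS appears to be expensive. With $N$ live points it makes about $NH$ replacements and estimates $\log\cZ$ with variance about $H/N$, where $H$ is the relative entropy of the posterior with respect to the prior \citep{Skilling}. If $H$ is of the order of the dimension $d$, and a replacement takes a few sweeps, relative error $\epsilon$ costs about $d^3\epsilon^{-2}$ single-site updates. This is also the scaling argued heuristically for the coordinatewise sampler of \citet{Yallup}. On rapidly mixing spin systems, adaptive annealing costs only $d^2\epsilon^{-2}$, up to logarithms \citep{SVV,CLV}.

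We address both questions for graphical models of bounded degree, with bounded potentials and a non-degenerate energy, whose tempered Gibbs samplers have optimal spectral gap under all pinnings. These are assumptions (A1)--(A3) below. Our contributions are as follows.
\begin{enumerate}
\item At the levels corresponding to any strictly smaller range of inverse temperatures, the constrained single-site kernel mixes from a warm start in $d^{1+o(1)}$ steps (Theorem~\ref{thm:mix}). No convexity, smoothness, lattice geometry or arithmetic condition is needed.
\item If the energy potentials are integer-valued, the fraction of prior mass surviving from one level to the next is estimated much faster than the chain mixes. For this purpose, $d^{o(1)}$ single-site updates are worth one independent draw (Theorem~\ref{thm:fast}).
\item For $\epsilon\ge1/d$, NS-SMC has cost $d^{3+o(1)}\epsilon^{-2}$. In the integer-valued case an unbiased variant has cost $d^{2+o(1)}\epsilon^{-2}$ (Theorem~\ref{thm:cost}). The likelihood can be any non-increasing function of the energy whose posterior has mass $O(\epsilon)$ below the covered levels.
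\end{enumerate}

Section~\ref{sec:setting} describes the models and kernels. Section~\ref{sec:mix} gives the mixing results, Section~\ref{sec:smc} applies them to NS-SMC, and Section~\ref{sec:disc} discusses their limits. Theorem~\ref{thm:mix} is proved in the appendices.

\section{Nested sampling on graphical models}\label{sec:setting}

Let $G$ be a graph on $\{1,\dots,d\}$, and let $\lambda=\bigotimes_i\lambda_i$ be a product probability measure on a product $E=\prod_iE_i$ of standard Borel spaces. Write $x^{D,y}$ for the point obtained from $x$ by replacing its coordinates in $D$ with $y$. The prior and the \emph{energy} $U$ are
\[
\eta(\mathrm dx)\propto \exp\Big(-\sum_eV_e(x_e)\Big)\lambda(\mathrm dx),\qquad U(x)=\sum_eU_e(x_e),
\]
where $e$ ranges over the non-empty cliques of $G$. The tempered measures are $\pi_\beta\propto e^{-\beta U}\eta$. A \emph{pinning} $\tau=(S,x_{S^c})$ fixes the coordinates outside a set $S$ of \emph{free} sites. A superscript $\tau$ denotes the corresponding conditional law, defined through the density. We write $\Var_i$ for the conditional variance given all coordinates but the $i$th. Our assumptions are the following.
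\begin{enumerate}
\item[(A1)] The degrees of $G$ are at most $\Delta\ge2$, and all $U_e,V_e$ take values in $[0,B]$, where $B\ge1$.
\item[(A2)] $\Var_\lambda(U)\ge\kappa d$, where $\kappa>0$.
\item[(A3)] For all $\beta\in[0,\beta_1]$, all pinnings $\tau$ and all bounded $f$,
\[
\Var_{\pi_\beta^\tau}(f)\le\Lambda\sum_{i\in S}\pi^\tau_\beta(\Var_if).
\]
\end{enumerate}
Fix $\beta_0\in(0,\beta_1)$ and put $u_*=\pi_{\beta_0}(U)$. Positive constants $C,c,d_0$ depend only on $\Delta,B,\kappa,\Lambda,\beta_0,\beta_1$, and may change from line to line.

Set $a=2^\Delta B$. Then $0\le U\le ad$, and changing one coordinate changes $U$ by at most $a$. Assumption (A1) also gives the \emph{finite-energy property}: under $\pi_\beta$ with $\beta\in[0,\beta_1]$, the law of $X_D$ given the other coordinates has density between $e^{-C|D|}$ and $e^{C|D|}$ with respect to $\lambda_D=\bigotimes_{i\in D}\lambda_i$.

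\begin{remark}\label{rem:ising}
Assumption (A3) holds on general state spaces under Dobrushin's condition \citep{Wu}. It also holds for Ising models throughout the tree-uniqueness region. Take $\eta$ uniform on $\{-1,1\}^d$, let $\Delta\ge3$, and let $U$ count either the agreeing or the disagreeing edges of a graph without isolated vertices. Then (A2) holds with $\kappa=1/8$. For every $\beta_1<\log\{\Delta/(\Delta-2)\}$, (A3) follows from \citet{CLV}, whose conditions of spectral independence and bounded marginals are preserved by pinning. Beyond this threshold, the antiferromagnetic evidence cannot be approximated in polynomial time unless $\mathrm{NP}=\mathrm{RP}$ \citep{SS}.
\end{remark}

The likelihood is $\cL=g(U)$, for any non-increasing $g:\mathbb R\to[0,\infty)$ with $\cZ>0$. The \emph{constrained priors} are
\[
\mu_u=\eta(\,\cdot\mid U\le u).
\]
Let $K$ be the kernel that selects a site uniformly and redraws it from its conditional law under $\eta$. The kernel $M_u$ proposes from $K$ and rejects if the new energy exceeds $u$. This is the form of kernel considered by \citet{Salomone}. One application is called an \emph{update}, and involves $O(1)$ potentials.

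The kernel $K$ is an average of orthogonal projections, and $M_u$ is its restriction plus a non-negative holding term. Hence $M_u$ is self-adjoint and positive semidefinite on $L^2(\mu_u)$. Its Dirichlet form is
\[
\cE_u(f)=\frac12\int\mu_u(\mathrm dx)M_u(x,\mathrm dy)\{f(x)-f(y)\}^2 .
\]

\section{Mixing under a likelihood constraint}\label{sec:mix}

The assumptions do not give $M_u$ a spectral gap. For example, let $G$ be a perfect matching, let $\eta$ be uniform on $\{0,1\}^d$, and give each edge energy $0$ at $(0,0)$, $1$ at $(1,1)$, and $2$ otherwise. Then (A1)--(A3) hold for any fixed $\beta_1$, but the all-ones state is absorbing at level $u=d/2$. The appropriate statement is therefore a \emph{weak Poincar\'e inequality} (see \citealp{ALPW}).

\begin{theorem}[Mixing of the constrained kernel]\label{thm:mix}
Assume {\rm(A1)--(A3)}. Let $d\ge d_0$ and $u\ge u_*$, and let $\ell$ be an integer with $\sqrt{\log d}\le\ell\le\frac12\log d$. Then, for every bounded $f$,
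\begin{equation}\label{eq:wpi}
\Var_{\mu_u}(f)\le\Gamma\,\cE_u(f)+e^{-\ell^2}\|f\|_\infty^2,\qquad\text{where }\ \Gamma=d\,e^{C\ell}.
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:A}, pins random sites until the free sites form small components. An inequality for constrained product measures then applies. Finally, a move of a whole component is carried out by single-site moves, with the necessary energy borrowed from distant sites.

Positivity gives $\Var_{\mu_u}(M_uf)\le\Var_{\mu_u}(f)-\cE_u(f)$, so iterating \eqref{eq:wpi} yields
\begin{equation}\label{eq:decay}
\Var_{\mu_u}(M_u^rf)\le\big(e^{-r/\Gamma}+e^{-\ell^2}\big)\|f\|_\infty^2 .
\end{equation}
Take $\ell$ to be a large multiple of $\sqrt{\log d}$. From a \emph{warm start}, meaning one whose density with respect to $\mu_u$ is polynomially bounded, the total variation distance is then polynomially small after $d\,e^{O(\sqrt{\log d})}$ updates. Order $d$ updates are needed merely to visit most sites.

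For bounded $F$, let $\sigma^2_{u,n}(F)$ be the variance of the average of $F$ over $n$ consecutive states of the stationary $M_u$-chain.

\begin{lemma}\label{lem:avg}
Suppose that $\mu_u(h)=0$ and that $|\mu_u(hf)|\le\alpha\,\cE_u(f)^{1/2}+\delta\|f\|_\infty$ for all bounded $f$. Then $\sigma^2_{u,n}(h)\le2\alpha^2/n+4\delta\|h\|_\infty$.
\end{lemma}
\begin{proof}
Take $f=\sum_{k<n}M_u^kh$ and $J=\mu_u(hf)$. By positivity, $\sigma^2_{u,n}(h)\le2J/n$ and $\cE_u(f)=\mu_u\{f(h-M_u^nh)\}\le J$. Thus $J\le\alpha\sqrt J+\delta n\|h\|_\infty$, which gives $J\le\alpha^2+2\delta n\|h\|_\infty$.
\end{proof}

For $F\ge0$, Theorem~\ref{thm:mix} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:generic}
\sigma^2_{u,n}(F)\le\min(1,2\Gamma/n)\,\mu_u(F^2)+4e^{-\ell^2/2}\|F\|^2_\infty .
\end{equation}
For the indicator of the next level, the factor $d$ in $\Gamma$ can be removed.

\begin{theorem}[Estimation of the compression factor]\label{thm:fast}
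In the setting of Theorem~\ref{thm:mix}, suppose also that all $U_e$ are integer-valued. Let $q$ be a positive integer maximising
\begin{equation}\label{eq:q}
\sum_{i=1}^d(\lambda\otimes\lambda_i)\big\{(x,y):U(x^{i,y})-U(x)=q\big\}.
\end{equation}
Then, for all $n\ge1$,
\[
\sigma^2_{u,n}\big(\I\{U\le u-q\}\big)\le e^{C\ell}/n+e^{-\ell^2/2}.
\]
\end{theorem}
\begin{proof}
The increments in \eqref{eq:q} are symmetrically distributed integers of size at most $a$. By (A2) and the Efron--Stein inequality, the maximum is at least $cd$, and $q\le a$. Let $k_\pm(x)$ be the probability that a $K$-move from $x$ changes the energy by exactly $\pm q$. Reversibility of $K$ gives
\begin{equation}\label{eq:flux}
\mu_u\big(f\,[k_+\I\{U\le u-q\}-k_-]\big)=\int\mu_u(\mathrm dx)K(x,\mathrm dy)\,\I\{U(y)=U(x)-q\}\{f(y)-f(x)\}.
\end{equation}
Downhill proposals are always accepted, so the right side is at most $\{2\cE_u(f)\}^{1/2}$ in absolute value.

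We next show that $k_\pm$ are nearly constant. Apply Lemma~\ref{lem:regular} of the appendix with no sites pinned. Let $\nu$ be the tempered measure appearing there, and put $\bar k_\pm=\nu(k_\pm)$. By finite energy, $\bar k_+\ge c$.

Each of $k_\pm$ is an average of $d$ functions bounded by one, the $i$th depending only on site $i$ and its neighbours. Such a function involves at most one site of the set $R$ defined in Appendix~\ref{app:A}. Divide $R$ into two halves. The average then splits into two partial sums, each not involving one of the halves. By (A3), each partial sum has $\nu$-variance at most $C/d$. Lemma~\ref{lem:regular}(c), applied to its squared deviation from its $\nu$-mean, gives
\[
\mu_u\{(k_\pm-\bar k_\pm)^2\}\le C/d .
\]
Now centre $f$ and replace $k_\pm$ by $\bar k_\pm$ in \eqref{eq:flux}. We obtain
\[
\big|\operatorname{Cov}_{\mu_u}(f,\I\{U\le u-q\})\big|\le C\,\cE_u(f)^{1/2}+C\{\Var_{\mu_u}(f)/d\}^{1/2}.
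\]
By \eqref{eq:wpi}, Lemma~\ref{lem:avg} applies with $\alpha^2=C\Gamma/d$ and $\delta=Cd^{-1/2}e^{-\ell^2/2}$.
\end{proof}

Identity \eqref{eq:flux} is a weighted form of the broad histogram relation of \citet{OPH}. It is used only in the analysis, and the algorithm never computes $k_\pm$. For the Ising model on a $\Delta$-regular graph, $q=1$ when $\Delta$ is odd and $q=2$ when $\Delta$ is even.

\section{Nested sampling via SMC}\label{sec:smc}

Fix a spacing $q$, and define
\[
u_t=ad-qt,\qquad A_t=\{U\le u_t\},\qquad \cP_t=\eta(A_t),\qquad\eta_t=\mu_{u_t}.
\]

\begin{algo}[NS-SMC with $n$ retained states per chain]\label{alg}
Choose positive integers $N,r,n$. Set $\cP^N_0=1$ and draw $N$ independent starting points from $\eta$. For $t=0,1,\dots$:
\begin{enumerate}
\item \textbf{Mutate.} From each starting point, independently run $r+n-1$ steps of $M_{u_t}$ and retain the last $n$ states. Let $\eta^N_t$ be the empirical measure of the $Nn$ retained states.
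\item \textbf{Reweight.} Set $\cP^N_{t+1}=\cP^N_t\eta^N_t(A_{t+1})$, and stop if this is zero.
\item \textbf{Resample.} Draw $N$ independent starting points from $\eta^N_t(\,\cdot\mid A_{t+1})$.
\end{enumerate}
Return the measure $\gamma^N(F)=\sum_t\cP^N_t\eta^N_t(F\,\I_{A_t\setminus A_{t+1}})$ and the estimate $\cZ^N=\gamma^N(\cL)$.
\end{algo}

There are at most $ad/q+1$ levels. For $n=1$ this is the NS-SMC algorithm of \citet{Salomone}, apart from the convention for ties and some redundant moves at $t=0$. Retaining intermediate states is the idea of waste-free SMC \citep{DC}, which \citet{Salomone} suggest combining with NS-SMC. Here a burn-in precedes the retained states. The case $N=1$ is also related to the linked importance sampling of \citet{Neal}.

\begin{theorem}[Unbiasedness and complexity]\label{thm:cost}
Assume {\rm(A1)--(A3)}. Algorithm~\ref{alg} always satisfies $\E\gamma^N(F)=\eta(F)$ for bounded $F$. Moreover, there are $C,d_0$ with the following property. Let $d\ge d_0$, $\epsilon\in[1/d,1]$ and $r\ge\Gamma_*:=d\exp(C\sqrt{\log d})$, and suppose that either
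\begin{enumerate}
\item[\rm(i)] $q=1$, $n=1$ and $N\ge Cd\,\epsilon^{-2}$; or
\item[\rm(ii)] all $U_e$ are integer-valued, $q$ maximises \eqref{eq:q}, $N=1$ and $n\ge\Gamma_*\epsilon^{-2}$.
\end{enumerate}
Then, for every likelihood $\cL=g(U)$ with $g$ non-increasing, and every measurable $\varphi:E\to[0,1]$,
\begin{equation}\label{eq:main}
\E\left|\frac{\gamma^N(\varphi\cL)}{\cZ}-\pi(\varphi)\right|\le\epsilon+2\pi(U<u_*).
\end{equation}
With the smallest permitted parameters, the number of updates is at most $d^{3+o(1)}\epsilon^{-2}$ in case {\rm(i)} and $d^{2+o(1)}\epsilon^{-2}$ in case {\rm(ii)}.
\end{theorem}

Taking $\varphi=1$ bounds the relative error of $\cZ^N$. For $\cL=e^{-\beta U}$ with $0\le\beta<\beta_0$, Lemma~\ref{lem:rich}(ii) gives $\pi(U<u_*)\le\exp\{-c(\beta_0-\beta)^2d\}$. In particular, case (ii) applies to the Ising models of Remark~\ref{rem:ising} at every fixed temperature in the uniqueness region.

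\begin{proof}
\emph{Unbiasedness.} Let $\mathcal F_t$ be generated by the chains run before level $t$. Let $\xi_t$ be the law of a starting point at level $t$ given $\mathcal F_t$. All weighted terms are zero after termination. We claim that
\begin{equation}\label{eq:unb}
\E\{\cP^N_t\xi_t(F)\}=\eta(F\I_{A_t})=\E\{\cP^N_t\eta^N_t(F)\}.
\end{equation}
The first equality holds at $t=0$, and it implies the second by invariance. The second implies the first at $t+1$, since $\cP^N_{t+1}\xi_{t+1}(F)=\cP^N_t\eta^N_t(F\I_{A_{t+1}})$. Summing over the shells $A_t\setminus A_{t+1}$ gives $\E\gamma^N(F)=\eta(F)$.

\emph{Error at one level.} Take $\ell=\lceil3\sqrt{\log d}\rceil$ and $\delta=d^{-4}$, and make $C$ large enough that $\Gamma_*\ge9\Gamma\log d$. Let $T\le ad$ be the last index with $u_T\ge u_*$. For $t\le T$, put $R_t=\cP^N_t/\cP_t$ and write
\[
\eta^N_t(F)-\eta_t(F)=b_t(F)+e_t(F),
\]
where $b_t(F)$ is the conditional mean of the left side given $\mathcal F_t$. By \eqref{eq:unb}, the mean of the measure $R_t\xi_t$ is $\eta_t$. Using \eqref{eq:decay} and the conditional independence of the chains, we get
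\begin{align}
\E\{R_t|b_t(F)|\}&\le\|M_{u_t}^rF-\eta_t(F)\|_{L^1(\eta_t)}\le\delta\|F\|_\infty,\label{eq:bias}\\
\E\{R_te_t(F)^2\}&\le\sigma^2_{u_t,n}(F)/N.\label{eq:noise}
\end{align}

\emph{Prior masses.} Lemma~\ref{lem:regular}(a) gives $p_t:=\eta_t(A_{t+1})\ge c$ for $t\le T$. Also,
\[
R_{t+1}-R_t=p_t^{-1}R_t\,(b_t+e_t)(\I_{A_{t+1}}).
\]
Let $\vartheta$ be the first $t\le T$ with $R_t>2$, or $\infty$ if there is none. The terms involving $e_t$ are martingale differences, and $R_t^2\le2R_t$ before $\vartheta$. Hence, for $t\le T$,
\begin{equation}\label{eq:R}
\E|R_{t\wedge\vartheta}-1|\le\epsilon_1:=Cd\delta+C\Big\{\frac1N\sum_{s\le T}\sigma^2_{u_s,n}(\I_{A_{s+1}})\Big\}^{1/2}.
\end{equation}
In particular, $\PP(\vartheta\le T)\le\epsilon_1$. The expression in braces is at most $Cd/N$ in case (i). By Theorem~\ref{thm:fast}, it is at most $Cd(e^{C\ell}/n+\delta)$ in case (ii).

\emph{Shells.} Let $F_t=\varphi\cL\,\I_{A_t\setminus A_{t+1}}$. Monotonicity gives $\|F_t\|_\infty\le g(u_{t+1})$ and $\cZ\ge g(u_{t+1})p_t\cP_t$. Therefore
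\begin{equation}\label{eq:shell}
\cP_t\|F_t\|_\infty\le C\cZ\quad(t\le T),\qquad\sum_{t\le T}\cP_t^2\,\eta_t(F_t^2)\le C\cZ^2 .
\end{equation}
On $\{\vartheta>T\}$, the error $\sum_{t\le T}\{\cP^N_t\eta^N_t(F_t)-\eta(F_t)\}$ equals
\[
\sum_{t\le T}(R_{t\wedge\vartheta}-1)\,\eta(F_t)+\sum_{t\le T}\I\{\vartheta>t\}\,\cP_tR_t\,(b_t+e_t)(F_t).
\]
By \eqref{eq:generic}, \eqref{eq:bias}--\eqref{eq:shell} and martingale orthogonality, this expression has $L^1$ norm at most $\epsilon_2\cZ$, where
\[
\epsilon_2=\epsilon_1+Cd\delta+C\big[\{\min(1,\Gamma/n)+d\delta\}/N\big]^{1/2}.
\]
Every term of the estimator is non-negative, and $A_{T+1}\subset\{U<u_*\}$. Thus
\[
\E\{\eta(\varphi\cL)-\gamma^N(\varphi\cL)\}_+\le\{\epsilon_1+\epsilon_2+\pi(U<u_*)\}\,\cZ .
\]
By unbiasedness, the mean absolute error is twice the left side. The terms involving $\delta$ contribute $O(d^{-3/2})=o(\epsilon)$ to $\epsilon_1+\epsilon_2$. In both cases, therefore, $2(\epsilon_1+\epsilon_2)\le\epsilon$ once the constants in the statement are large enough. The number of updates is $O\{dN(r+n)\}$.
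\end{proof}

\begin{remark}[Phase transitions]
Assumption (A3) concerns $e^{-\beta U}$ and places no condition on the powers of $\cL$. Put $u'=\pi_{\beta_0/2}(U)$ and $u''=\pi_{\beta_0/3}(U)$. For a large constant $b$, consider the spike-and-slab likelihood
\[
\cL=e^{-\beta_0U/4}\big(1+e^{bd}\,\I\{U\le u'\}\big).
\]
By Lemma~\ref{lem:rich}, the band $u'<U\le u''$ has width at least $cd$ and separates the bulk of the prior from that of the posterior. Under the measure proportional to $\cL^\theta\eta$, for any $\theta\in[0,1]$, its mass is at most $\pi_{\theta\beta_0/4}(U\le u'')\le e^{-cd}$. The tempering path therefore jumps across the band. The same lemma gives
\[
\pi(U<u_*)\le\pi_{\beta_0/2}(U<u_*\mid U\le u')\le e^{-cd},
\]
so Theorem~\ref{thm:cost} applies with a negligible remainder.
\end{remark}

\section{Discussion}\label{sec:disc}

Under (A1)--(A3), replacing a temperature by a hard constraint leaves the exponent of the warm-start mixing time equal to one. For integer-valued energy potentials, the number of single-site updates needed for the evidence is within a factor $d^{o(1)}$ of the number of \emph{independent draws} prescribed by the usual analysis of NS. The reason is visible in \eqref{eq:flux}. The distance to the wall changes on the scale of single updates, and the rest of the state affects its rates of change only by $O(d^{-1/2})$.

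The results do not cover unbounded or dense interactions. Nor do they cover a phase transition within the family $\pi_\beta$ itself, such as that of the lattice Potts model. The constants are not suitable for tuning, and we do not know whether $\exp(C\sqrt{\log d})$ can be replaced by a power of $\log d$.

The quadratic bound is proved only for integer-valued potentials. For $\cL=e^{-U}$ with real potentials, one can add a bit $y_e$ for each clique, with prior probability $(1-e^{-1-U_e})/(1-e^{-B'})$ of being one, where $B'=\lceil B\rceil+2$. The integer energy $B'\sum_ey_e$ then gives the same posterior for $x$, and the same evidence up to a known factor. However, (A3) must be checked afresh for the enlarged model.

\appendix

\section{Proof of Theorem \ref{thm:mix} (Mixing of the constrained kernel)}\label{app:A}

The use of pinnings follows \citet{ALO}, and the reduction to small components follows \citet{CLV}. Discarding rare conditionings at the price of a weak Poincar\'e inequality is in the spirit of \citet{HMRW}. The work specific to the hard constraint is in Lemmas~\ref{lem:rich}--\ref{lem:slab}.

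Throughout this appendix $d\ge d_0$, and every pinning has $k=|S|\ge\sqrt d$ free sites. We use the Berry--Esseen theorem in the following form. If a sum of independent variables, each within $b$ of its mean, has variance $v$, then the probability it gives to any interval is within $Cb/\sqrt v$ of the corresponding normal probability.

Let $v_i(x)$ be the variance of $U(x^{i,Y})$ for $Y\sim\lambda_i$. It depends only on the neighbours of $i$, and is at most $a^2$. Call $i$ \emph{active} at $x$ if $v_i(x)\ge\kappa/4$. By (A2) and the Efron--Stein inequality, $\sum_i\lambda(v_i)\ge\kappa d$. A greedy choice therefore gives a constant $c_1>0$ and a set $R$ of at least $cd$ sites, at mutual distance at least three, each active with $\lambda$-probability at least $2c_1$.

For a pinning $\tau$, call $i\in R\cap S$ \emph{viable} if $\lambda(i\text{ is active}\mid x_{S^c})\ge c_1$. For fixed $S\ni i$, this event has $\lambda$-probability at least $c_1$. Call $\tau$ \emph{rich} if it has at least $c_2k$ viable sites, where $c_2$ is a small constant chosen in Lemma~\ref{lem:typical}. Call it \emph{regular} if it is rich and $\pi^\tau_{\beta_1}(U)\le u$. The pinning with all sites free is regular for every $u\ge u_*$.

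The closed neighbourhoods of the sites in $R$ are disjoint. Suppose that $j$ of them each carry an event whose probability is at least $c$ when the free coordinates are drawn from $\lambda$. By finite energy, the number of these events occurring under $\pi^\tau_\beta$ dominates a binomial variable with parameters $j$ and $c'>0$. It is thus at least $c'j/2$, except with probability $e^{-c'j/8}$. We call this \emph{binomial domination}.

Finally, for a set $D$ of sites, put
\[
\cB_D(f)=\int\mu_u(\mathrm dx)\lambda_D(\mathrm dy)\{f(x)-f(x^{D,y})\}^2\,\I\{U(x^{D,y})\le u\}.
\]
Let $\mathcal C$ be the family of connected sets with at most $8\ell$ sites. Recall that a given site lies in at most $(e\Delta)^j$ connected sets of size $j$.

\begin{proof}[Proof of Theorem~\ref{thm:mix}]
Assume $\|f\|_\infty=1$. Draw $X\sim\mu_u$ and pin its coordinates in an independent, uniformly random order. Let $\tau_k$ be the pinning when $k$ sites remain free, and let $\mathsf v_k=\E\Var_{\mu_u^{\tau_k}}(f)$. The law of total variance, Lemma~\ref{lem:regular}(d) and Lemma~\ref{lem:typical} give
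\[
\mathsf v_k-\mathsf v_{k-1}=\E\Big[\frac1k\sum_{i\in S}\Var_{\mu_u^{\tau_k}}\{\mu_u^{\tau_k}(f\mid X_i)\}\Big]\le\frac Ck\mathsf v_k+e^{-ck}.
\]
Iterating down to $k=\lceil de^{-\ell}\rceil\ge\sqrt d$, we obtain
\begin{equation}\label{eq:loc}
\Var_{\mu_u}(f)=\mathsf v_d\le e^{C\ell}\big(\mathsf v_k+e^{-c\sqrt d}\big).
\end{equation}
For this $k$, the probability that the free sites contain a connected set of size $8\ell$ is at most $d(e\Delta k/d)^{8\ell}\le e^{-3\ell^2}$. Here we used $d\le e^{\ell^2}$ and $d\ge d_0$.

Suppose that there is no such set and that $\tau=\tau_k$ is regular. Then $\eta^\tau$ is a product over the components of $S$. The energy is a sum of functions of the separate components, each with oscillation at most $8a\ell$. Apply Lemma~\ref{lem:product} with the components as coordinates. The ratio of prior masses in that lemma is at most $e^{C\ell}$, by Lemma~\ref{lem:regular}(b). The $\eta^\tau$-law of a component $D$ is at most $e^{C\ell}\lambda_D$, by finite energy. Enlarging the sum over components to a sum over $\mathcal C$ and averaging over $\tau$ gives
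\[
\mathsf v_k\le e^{C\ell}\sum_{D\in\mathcal C}\cB_D(f)+e^{-3\ell^2}+e^{-c\sqrt d}.
\]
Insert this and Lemma~\ref{lem:path} into \eqref{eq:loc}. Since $\sqrt{\log d}\le\ell\le\frac12\log d$, the additive terms total at most $e^{-\ell^2}$ for large $d$.
\end{proof}

\subsection{Technical lemmata}

Write $\psi_\beta(s)=e^{-\beta s}\I\{s\ge0\}$. For every $\beta$, the measure $\mu^\tau_u$ is proportional to $\psi_\beta(u-U)\pi^\tau_\beta$. Call $W\subset R\cap S$ \emph{large} if it contains at least a third of the viable sites.

\begin{lemma}\label{lem:rich}
Let $\tau$ be rich and $\beta\in[0,\beta_1]$. Put $\nu=\pi^\tau_\beta$, $m=\nu(U)$ and $\omega=\min\{1,1/(\beta\sqrt k)\}$.
\begin{enumerate}
\item[\rm(i)] $ck\le\Var_\nu(U)\le Ck$.
\item[\rm(ii)] If $\beta\le\beta'\le\beta_1$ and $u'\le\pi^\tau_{\beta'}(U)$, then $\nu(U\le u')\le\exp\{-c(\beta'-\beta)^2k\}$.
\item[\rm(iii)] If $W$ is large and $u'\in\mathbb R$, then $\nu\{\psi_\beta(u'-U)\mid X_{W^c}\}\le C\omega$, except with $\nu$-probability $e^{-ck}$. In particular, $\nu\{\psi_\beta(u'-U)\}\le C\omega$.
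\item[\rm(iv)] For all $i\in S$ and $y\in E_i$, $\ \nu[\psi_\beta(m-U)\I\{U\le m-a\}\mid X_i=y]\ge c\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W$ be large. The coordinates $X_{W^c}$ determine which sites of $W$ are active. By binomial domination, at least $ck$ of them are active, except with probability $e^{-ck}$. Given such $X_{W^c}$, the energy is a constant plus a sum of independent terms of oscillation at most $a$. By finite energy, its conditional variance lies between $ck$ and $Ck$. This proves the lower bound in (i), and the upper bound follows from (A3).

By Berry--Esseen, each unit interval then has conditional probability at most $C/\sqrt k$. Summing the geometric weights gives the bound $C/(\beta\sqrt k)$. As $\psi_\beta\le1$ and $\omega\ge c/\sqrt k$, (iii) follows.

The derivative of $b\mapsto\pi^\tau_b(U)$ is $-\Var_{\pi^\tau_b}(U)\le-ck$. So (ii) follows from
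\[
\nu(U\le u')\le\nu\big(e^{-(\beta'-\beta)(U-u')}\big)=\exp\Big[-\int_\beta^{\beta'}\{\pi^\tau_b(U)-u'\}\,\mathrm db\Big].
\]

For (iv), let $J$ be the interval with right endpoint $m-2a$ and length $\max(C_0,\omega\sqrt k)$, where $C_0$ is a large constant. Its length is at most $\sqrt k$ for large $d$. By (i) and Chebyshev's inequality, with probability at least $1/2$ the conditional mean of $U$ given $X_{W^c}$ is within $C\sqrt k$ of $m$ and the variance bounds above hold. On this event, $J$ has conditional probability at least $(c|J|-C)/\sqrt k$, with constants independent of $C_0$. Taking $C_0$ large gives $\nu(U\in J)\ge c\omega$.

If $U(x)\in J$, then the integrand in (iv) is at least $c$ at $x^{i,y}$, because $\beta|J|\le\beta_1C_0+1$. Finally, finite energy gives $\nu(H\mid X_i=y)\ge c\int H(x^{i,y})\nu(\mathrm dx)$ for every $H\ge0$.
\end{proof}

\begin{lemma}\label{lem:regular}
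Let $\tau$ be regular, and let $\beta$ be the least number in $[0,\beta_1]$ with $\pi^\tau_\beta(U)\le u$. Put $\nu=\pi^\tau_\beta$ and $\mu=\mu^\tau_u$.
\begin{enumerate}
\item[\rm(a)] $\mu\le C\sqrt k\,\I\{U\le u\}\,\nu$, and $\mu(U\le u-a)\ge c$.
\item[\rm(b)] $\eta^\tau(U\le u+b)\le Ce^{\beta_1b}\,\eta^\tau(U\le u)$ for all $b\ge0$.
\item[\rm(c)] If $H\ge0$ does not depend on the coordinates in some large set, then $\mu(H)\le C\nu(H)+e^{-ck}\|H\|_\infty$.
\item[\rm(d)] If $\|f\|_\infty\le1$, then $\sum_{i\in S}\Var_\mu\{\mu(f\mid X_i)\}\le C\Var_\mu(f)+e^{-ck}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Either $m=u$, or $\beta=0$ and $m\le u$. In both cases $\psi_\beta(u-U)\ge\psi_\beta(m-U)$. By Lemma~\ref{lem:rich}(iii) and (iv),
\[
c\omega\le\nu\{\psi_\beta(u-U)\}\le C\omega .
\]
With (iv), this gives (a), and also shows that each one-site marginal of $\mu$ is at least $c$ times that of $\nu$. As a function of $u'$, the mass $\eta^\tau(U\le u')$ is proportional to $e^{\beta u'}\nu\{\psi_\beta(u'-U)\}$, so (iii) gives (b). Conditioning on $X_{W^c}$ and using (iii) gives (c).

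For (d), put $f_i=\mu(f\mid X_i)-\mu(f)$ and $\Sigma=\sum_i\mu(f_i^2)$. Split $S$ into two parts, each containing at least a third of the viable sites. For either part $S'$, apply (c) to $H=[\sum_{i\in S'}\{f_i-\nu(f_i)\}]^2$. By (A3) and the bound on the marginals,
\[
\nu(H)\le\Lambda\sum_{i\in S'}\nu(f_i^2)\le C\Sigma .
\]
Hence $\Var_\mu(\sum_if_i)\le C\Sigma+e^{-ck}$. Since $\Sigma=\operatorname{Cov}_\mu(f,\sum_if_i)$, we have $\Sigma^2\le(C\Sigma+e^{-ck})\Var_\mu(f)$. Thus either $\Sigma\le e^{-ck}$ or $\Sigma\le(C+1)\Var_\mu(f)$.
\end{proof}

\begin{lemma}\label{lem:typical}
Let $u\ge u_*$ and $X\sim\mu_u$, and let $S$ be an independent uniform set of size $k$. Then $(S,X_{S^c})$ is regular, except with probability $e^{-ck}$.
\end{lemma}
\begin{proof}
Suppose first that $X\sim\pi_\beta$ for some $\beta\in[0,\beta_1]$. The hypergeometric tail bound gives $|R\cap S|\ge ck$, except with probability $e^{-ck}$. Binomial domination then gives at least $c_2k$ viable sites, with a similar exception, provided that $c_2$ is small. Fix such a $c_2\le|R|/d$.

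Lemma~\ref{lem:regular}(a), with all sites free, gives $\mu_u\le C\sqrt d\,\I\{U\le u\}\pi_\beta$ for some $\beta\le\beta_0$. If $\tau$ is rich but not regular, Lemma~\ref{lem:rich}(ii) with $\beta'=\beta_1$ gives $\pi^\tau_\beta(U\le u)\le e^{-ck}$. The total probability of failure under $\mu_u$ is therefore at most $C\sqrt d\,e^{-ck}$. The prefactor is absorbed because $k\ge\sqrt d$.
\end{proof}

\begin{lemma}\label{lem:path}
For $u$ and $\ell$ as in Theorem~\ref{thm:mix}, and $\|f\|_\infty\le1$,
\[
\sum_{D\in\mathcal C}\cB_D(f)\le d\,e^{C\ell}\cE_u(f)+e^{-cd}.
\]
\end{lemma}
\begin{proof}
Call $j\in R$ \emph{downhill} at $x$ if $\lambda_j\{z:U(x^{j,z})\le U(x)-c_3\}\ge c_3$. At an active site, the energy difference between two independent values is symmetric, is bounded by $a$, and has second moment at least $\kappa/2$. So, for small $c_3$, each $j\in R$ is downhill with $\lambda$-probability at least $c$. By binomial domination and Lemma~\ref{lem:regular}(a), at least $cd$ sites are downhill outside a set of $\mu_u$-measure $e^{-cd}$.

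Fix such an $x$, a set $D\in\mathcal C$, and $y$ with $U(x^{D,y})\le u$. Put $p=\lceil8a\ell/c_3\rceil$. Draw independent uniform sites $j_1,\dots,j_p$ and values $z_l\sim\lambda_{j_l}$. With probability at least $c^p\ge e^{-C\ell}$, the $j_l$ are distinct sites of $R$, none lies in or next to $D$, and each substitution $x_{j_l}\leftarrow z_l$ lowers the energy by at least $c_3$.

On this event, join $x$ to $x^{D,y}$ in three stages. Make the $p$ substitutions, change the sites of $D$ one at a time, and undo the substitutions. The first stage lowers the energy by at least $8a\ell$. The second raises it by at most that amount at any point. In the third it increases to $U(x^{D,y})$. The whole path therefore lies in $\{U\le u\}$.

By Cauchy--Schwarz, $\{f(x)-f(x^{D,y})\}^2$ is at most $e^{C\ell}$ times the expected sum of squared increments of $f$ along the path, restricted to this event. The density of $\eta$ changes along the path by a factor of at most $e^{C\ell}$. For fixed distinct $j_l\notin D$, and independent $x,y,z$ drawn from the reference measures, a step at site $i$ has the law of $(X,X^{i,Y})$ with $(X,Y)\sim\lambda\otimes\lambda_i$. Integrating gives
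\[
\cB_D(f)\le e^{C\ell}\Big\{\sum_{i\in D}\cB_{\{i\}}(f)+\frac1d\sum_{j=1}^d\cB_{\{j\}}(f)\Big\}+4e^{-cd}.
\]
Each site belongs to at most $e^{C\ell}$ members of $\mathcal C$. Finite energy gives $\sum_i\cB_{\{i\}}(f)\le Cd\,\cE_u(f)$. Summing over $D$ completes the proof.
\end{proof}

\section{Constrained product measures}\label{app:B}

Constants in this appendix are absolute unless indicated, and its notation is local. For $A\subset\{-1,1\}^m$ and $F:A\to\mathbb R$, put
\[
\cV_A(F)=\min_{b\in\mathbb R}\sum_{z\in A}\{F(z)-b\}^2,\qquad\cD_A(F)=\sum_{e\subset A}(\nabla_eF)^2 .
\]
The second sum is over the edges of the cube with both ends in $A$, and $\nabla_eF$ is the increment of $F$ along $e$. Write $z^D$ for $z$ with the signs in $D$ reversed.

We use the theorem of \citet{FF} that the random walk censored to an increasing or decreasing set of density $\alpha$ in $\{-1,1\}^m$ has spectral gap at least $c\alpha/m$. In particular,
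\begin{equation}\label{eq:FF}
\cV_A(F)\le C\,\cD_A(F)\qquad\text{if $A$ is monotone and }|A|\ge2^{m-1}.
\end{equation}

\begin{lemma}\label{lem:product}
Let $\eta=\bigotimes_{i=1}^m\eta_i$ and $U(x)=\sum_iU_i(x_i)$, where each $U_i$ has oscillation at most $b>0$. Suppose that $P(u):=\eta(U\le u)>0$, and let $\mu=\eta(\,\cdot\mid U\le u)$. Then, for bounded $f$,
\[
\Var_\mu(f)\le C\,\frac{P(u+Cb)}{P(u)}\sum_i\int\mu(\mathrm dx)\eta_i(\mathrm dy)\{f(x)-f(x^{i,y})\}^2\,\I\{U(x^{i,y})\le u\}.
\]
\end{lemma}
\begin{proof}
We exchange coordinates between two points, as in the encoding argument of \citet{MS}. Let $X,Y$ be independent with law $\eta$. For $z\in\{-1,1\}^m$, let $X(z)_i$ be whichever of $X_i,Y_i$ has the larger $U_i$ if $z_i=1$, and the other one if $z_i=-1$, with ties broken by a fixed rule. For independent uniform $z$, the pair $(X(z),X(-z))$ has law $\eta\otimes\eta$. Moreover,
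\[
U(X(z))=\bar U+\tfrac b2\,w\cdot z,\qquad\bar U=\tfrac12\{U(X)+U(Y)\},\qquad w_i=|U_i(X_i)-U_i(Y_i)|/b .
\]
Both $X(z)$ and $X(-z)$ satisfy the constraint exactly when $|w\cdot z|\le\alpha:=2(u-\bar U)/b$.

If $\alpha\ge0$, apply Lemma~\ref{lem:slab} to $F(z)=f(X(z))$ on $S=\{z:-\alpha-L\le w\cdot z\le\alpha\}$. This gives
\[
\sum_{z:\,|w\cdot z|\le\alpha}\{F(z)-F(-z)\}^2\le4\cV_S(F)\le C\,\cD_S(F).
\]
For $z\in S$ we have $U(X(z))\le u$ and $U(X(-z))\le u+bL/2$. Dividing by $2^m$ and taking expectations, we obtain
\[
2P(u)^2\Var_\mu(f)\le C\sum_i\E\Big[\{f(X)-f(X^{i,Y_i})\}^2\,\I\{U(X)\le u,\ U(X^{i,Y_i})\le u,\ U(Y)\le u+\tfrac{bL}2\}\Big].
\]
Given $X$ and $Y_i$, the last condition has probability at most $P(u+bL/2+b)$, as one sees by redrawing $Y_i$.
\end{proof}

\begin{lemma}\label{lem:slab}
There are absolute constants $L,C$ with the following property. If $w\in[0,1]^m$ and $I$ is a compact interval containing $0$, of length $|I|\ge L$, then the slab $S=\{z\in\{-1,1\}^m:w\cdot z\in I\}$ satisfies $\cV_S(F)\le C\,\cD_S(F)$ for all $F$.
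\end{lemma}
\begin{proof}
Write $h(z)=w\cdot z$, and let $\sigma=|w|$ be the Euclidean norm. For $L\ge4$ the slab is connected. Indeed, to join two of its points, flip the coordinates at which they differ. While flips in both directions remain, one of them stays in $I$. Afterwards $h$ moves monotonically to its final value.

Fix an upper bound on $m$. Let $T(K)$ be the best constant in the asserted inequality over slabs with $|I|\ge L$ and $\sigma\le K|I|$, and put $T=T(\infty)$. Only finitely many graphs occur, so $T<\infty$. We bound $T$ independently of the bound on $m$.

For a set $D$ of coordinates, put $\sigma_D^2=\sum_{i\in D}w_i^2$ and $h_D(z)=\sum_{i\notin D}w_iz_i$. If $z,z^D\in S$, then $h_D(z)=\{h(z)+h(z^D)\}/2\in I$. Fixing the coordinates outside $D$ then leaves a slab whose interval $I-h_D(z)$ again contains $0$. Summing over these subcubes gives
\begin{equation}\label{eq:sub}
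\sum_{z:\,z,z^D\in S}\{F(z)-F(z^D)\}^2\le4\,T(\sigma_D/|I|)\sum_{e\subset S}\I\{i(e)\in D,\ h_D(e)\in I\}(\nabla_eF)^2,
\end{equation}
where $i(e)$ is the direction of $e$.

\emph{Step 1: wide slabs.} We show that $T(K_0)\le C$ for a small absolute $K_0$. By symmetry, take $I=[-\alpha,\alpha']$ with $\alpha\ge|I|/2\ge8$. Let $\chi$ equal $0$ below $-\alpha/2$ and $1$ above $-\alpha/4$, and be linear in between. By symmetry and Chebyshev's inequality, $S_0=\{-\alpha/4\le h\le0\}$ has density at least $1/4$. Centre $F$ on $S_0$.

Extend $F_1=\chi(h)F$ by zero to $A_1=\{h\le\alpha'\}$, and $F_2=\{1-\chi(h)\}F$ by zero to $A_2=\{h\ge-\alpha\}$. Both sets are monotone, with density at least $1/2$. Each $F_j$ has mean zero on $S_0$, and vanishes at both ends of any edge of $A_j$ not contained in $S$. Hence \eqref{eq:FF} gives
\[
\sum_{A_j}F_j^2\le5\cV_{A_j}(F_j)\le C\,\cD_{A_j}(F_j)\le C\,\cD_S(F)+C\frac{\sigma^2}{\alpha^2}\sum_SF^2 .
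\]
Since $F=F_1+F_2$ on $S$, the last term can be absorbed when $K_0$ is small.

\emph{Step 2: moderate slabs.} Suppose that $K_0|I|<\sigma\le K|I|$. For large $L$, Berry--Esseen gives $2^{-m}|S|\ge c|I|/\sigma$. Average \eqref{eq:sub} over a uniformly random $D$. The left side becomes $2^{1-m}|S|\,\cV_S(F)$. Chebyshev's inequality gives $\PP(\sigma_D>0.9\sigma\mid i\in D)\le C/\sigma^2$. Therefore
\[
\cV_S(F)\le\Big\{CK\,T(0.9K)+\frac{C}{\sigma|I|}T(K)\Big\}\cD_S(F).
\]
The coefficient of $T(K)$ is at most $1/2$ once $L$ exceeds an absolute constant. Thus $T(K)\le\max\{T(K_0),2CK\,T(0.9K)\}$. By iteration, $T(K)$ is bounded in terms of $K$ alone, uniformly over all such $L$.

\emph{Step 3: smoothing a thin slab.} Fix $s\in(0,1/2]$ and $K\ge1/s$, and suppose that $\sigma>K|I|$. Constants $C_s$ depend only on $s$. Put
\[
\theta=\sqrt{1-s^2},\qquad\rho=\frac{|I|}{s\sigma}\le\frac1{sK},\qquad S'=\{|h|\le s\sigma\}.
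\]
By Step 2, $\cV_{S'}\le C_s\cD_{S'}$.

Under $\PP_y$, let $Z_1,\dots,Z_m$ be independent signs with means $\theta y_i$, and put $\xi=Z-\theta y$. This defines a symmetric kernel on the cube, and $\Var_yh(Z)=s^2\sigma^2$. Let $\phi:\mathbb R\to[0,1]$ be smooth, supported in the middle half of $I$ and equal to one on its middle quarter, with $|\phi''|\le C/|I|^2$. Inside expectations, $\phi$ stands for $\phi(h(Z))$. For large $L$, Berry--Esseen gives
\begin{equation}\label{eq:BE}
\PP_y(Z\in S)\le C\rho,\qquad\E_y\phi\ge c\rho\ \ (y\in S'),\qquad\PP_z(Z\in S')\ge c\ \ (z\in S).
\end{equation}
We also have
\begin{equation}\label{eq:lin}
\E_y\{(v\cdot\xi)^2\I_S(Z)\}\le C\rho|v|^2,\qquad v\in\mathbb R^m .
\end{equation}
To see this, split the coordinates into two groups, each carrying at least a third of $\sigma^2$. Bound the part of $v\cdot\xi$ coming from one group by conditioning on that group and applying Berry--Esseen to the other.

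For $y\in S'$, define
\[
\tilde F(y)=\frac{\E_y(\phi F)}{\E_y\phi},\qquad H_y=\{F-\tilde F(y)\}\I_S,\qquad V(y)=\rho^{-1}\E_y(H_y^2).
\]
By \eqref{eq:BE} and the symmetry of the kernel, $\cV_S(F)\le C\sum_{y\in S'}\E_y\{(F-b)^2\I_S\}$ for every $b$. Consequently
\begin{equation}\label{eq:split}
\cV_S(F)\le C\rho\sum_{y\in S'}V(y)+C_s\,\rho\,\cD_{S'}(\tilde F).
\end{equation}

Let $Z'$ be an independent copy of $Z$. Jensen's inequality and \eqref{eq:BE} give
\[
\rho V(y)\le C\rho^{-1}\E_y\big[\{F(Z)-F(Z')\}^2\I_S(Z)\I_S(Z')\big].
\]
The sum of these expectations over all $y$ is the mean of the left side of \eqref{eq:sub}, when $D$ contains each coordinate independently with probability $s^2/2$. Given $i(e)\in D$, the variable $h_D(e)$ has variance at least $s^2\sigma^2/4$, so it lies in $I$ with probability at most $C\rho$. Hence
\begin{equation}\label{eq:local}
\rho\sum_{y\in S'}V(y)\le Cs^2\,T\,\cD_S(F).
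\end{equation}

\emph{Step 4: the gradient of $\tilde F$.} Put
\[
W(y)=\E_y\sum_i\{F(Z)-F(Z^i)\}^2\,\I\{Z,Z^i\in S\},
\]
so that $\sum_yW(y)=2\cD_S(F)$. We claim that, for $y\in S'$ and every unit vector $v$,
\begin{equation}\label{eq:claim}
|\E_y(\phi H_y\,v\cdot\xi)|\le C\{\rho W(y)\}^{1/2}+C\rho\,(\rho+L^{-1})\,V(y)^{1/2}.
\end{equation}
By linearity it suffices to treat $v=w/\sigma$ and $v\perp w$. In the first case, $v\cdot\xi$ differs from $h(Z)/\sigma$ by a constant. Since $\E_y(\phi H_y)=0$ and $|h|/\sigma\le\rho$ on $S$, the claim follows from Cauchy--Schwarz.

Let $v\perp w$. We write $\phi\,v\cdot\xi$, up to a small error, as the divergence of a flow on the edges of $S$. For smooth $j:\mathbb R\to\mathbb R$, define
\[
\mathsf A_ij(x)=\frac12\int_{-1}^1j\{x+w_i(\theta y_i+t)\}\,\mathrm dt,\qquad\mathsf B_ij(x)=s^{-2}\E_y\{\xi_i^2\,j(x-w_i\xi_i)\}.
\]
Both operators average over translations of size at most two, and the $\mathsf A_i$ commute. Any function of the two-valued variable $\xi_i$ is affine. Computing the two coefficients gives, for every $x$,
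\begin{equation}\label{eq:affine}
\xi_i\,j(x-w_i\xi_i)=-s^2w_i\,\mathsf A_ij'(x)+\xi_i\,\mathsf B_ij(x).
\end{equation}
Now set
\[
j_i=\sum_k\frac{(v_iw_k-w_iv_k)w_k}{\sigma^2}\,\mathsf A_k\phi,\qquad J_i=j_i\{h(Z)-w_i\xi_i\},\qquad\varepsilon_i=\mathsf B_ij_i-v_i\phi .
\]
Antisymmetry in $(i,k)$ and commutativity give the exact cancellation $\sum_iw_i\mathsf A_ij_i'=0$. Summing \eqref{eq:affine} at $x=h(Z)$ therefore yields
\begin{equation}\label{eq:div}
\phi\,v\cdot\xi=\sum_i\xi_iJ_i-\varepsilon(h(Z))\cdot\xi .
\end{equation}

The coefficients defining $j_i$ sum to $v_i$. Their absolute values sum to at most $r_i:=|v_i|+w_i/\sigma$, and $|r|\le2$. Thus $|j_i|\le r_i$ and $|\varepsilon_i'|\le Cr_i/|I|^2$. For $L\ge20$, the function $\varepsilon$ is supported in the interior of $I$, so
\[
|\varepsilon(h(Z))\cdot\xi|\le\I_S(Z)\int_I|\varepsilon'(x)\cdot\xi|\,\mathrm dx .
\]
By \eqref{eq:lin} and Minkowski's inequality, this has $L^2$ norm at most $C\rho^{1/2}/|I|$. The last term of \eqref{eq:div} thus contributes at most $C\rho V(y)^{1/2}/L$ to the left side of \eqref{eq:claim}.

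The variable $J_i$ does not depend on $Z_i$, and it vanishes unless both $Z$ and $Z^i$ lie in $S$. Integrating over $Z_i$ gives
\[
|\E_y(H_y\xi_iJ_i)|\le\frac{s^2r_i}2\,\E_y\big[|F(Z)-F(Z^i)|\,\I\{Z,Z^i\in S\}\big].
\]
By Cauchy--Schwarz and \eqref{eq:BE}, the sum over $i$ is at most $C\{\rho W(y)\}^{1/2}$. This proves \eqref{eq:claim}.

The density of $\PP_{y^i}$ with respect to $\PP_y$ is $1-2\theta y_i\xi_i/s^2$. So, when $y,y^i\in S'$,
\[
\tilde F(y^i)-\tilde F(y)=-\frac{2\theta y_i}{s^2}\,\frac{\E_y(\phi H_y\xi_i)}{\E_{y^i}\phi}.
\]
Taking the supremum over $v$ in \eqref{eq:claim}, and using \eqref{eq:BE}, we conclude that
\[
\rho\,\cD_{S'}(\tilde F)\le C_s\,\cD_S(F)+C_s(\rho+L^{-1})^2\,\rho\sum_{y\in S'}V(y).
\]

\emph{Step 5: conclusion.} Combining the last bound with \eqref{eq:split} and \eqref{eq:local}, every slab with $\sigma>K|I|$ satisfies
\[
\cV_S(F)\le\Big[C_s+\Big\{Cs^2+C_s\Big(\frac1{sK}+\frac1L\Big)^2\Big\}T\Big]\cD_S(F).
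\]
Choose $s$ small, and then $K$ and $L$ large, so that the coefficient of $T$ is at most $1/2$. Then $T\le\max\{T(K),\,C_s+T/2\}$. Since $T$ is finite, Step 2 shows that it is bounded by an absolute constant.
\end{proof}

\end{document}
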